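# The Critical Number of Agents in Time- versus Level-Triggered Consensus of Single Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister, Aurzada, Lifshits and Allgöwer showed that periodic triggering outperforms level-triggering in a single-integrator consensus problem once the number of agents $N$ exceeds an unspecified constant. We sharpen and extend this theorem in the same model: the agents are driven by independent Brownian motions, every event resets them to consensus, the cost is the long-run quadratic disagreement on an undirected connected graph, and the schemes are compared at equal average rates. For a common threshold, we decide the comparison for every $N$. Level-triggering is strictly better for $N\le 37$ and strictly worse for $N\ge 38$. We then allow each agent its own constant threshold and let $N\to\infty$. Let $p$ be the maximum degree divided by the sum of the degrees. If $\limsup 8p(\ln\ln N)^2<1$, periodic triggering eventually beats every choice of thresholds, and the smallest cost ratio is $1+(1+o(1))\pi^2/(6\ln^2N)$. If $\liminf 8p(\ln\ln N)^2>1$, suitable thresholds eventually beat periodic triggering.

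**Keywords.** Multi-agent systems, event-triggered control, consensus, Brownian exit times.

## I. Introduction

For one noisy integrator with an ideal channel, Åström and Bernhardsson [1] proved that event-triggered control (ETC) with a constant threshold has a third of the cost of time-triggered control (TTC) at the same average rate. Packet loss and contention for the channel can reverse this ranking [2], [3]. For multi-agent systems (MAS), the survey [4] identified quantitative comparisons of this kind as missing.

Meister, Aurzada, Lifshits and Allgöwer [5] gave such a comparison for consensus on the complete graph. Their main theorem provides an $N_0$ such that, for $N\ge N_0$ agents with a common threshold, TTC is better than ETC even with an ideal channel. The journal version [6] covers undirected connected graphs. Later work adds network effects [7], finds the same phenomenon for maximum-norm triggering of one multidimensional integrator [8], and studies the role of the information available to the controllers [9].

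These results leave two questions. First, the proofs in [5], [6], [8] rest on an extreme-value limit theorem. They give no value of $N_0$ and do not exclude several changes of the ranking. The simulations in [8] suggest a crossing near $40$. Second, the disadvantage of ETC might disappear if each agent's threshold is tuned separately. This possibility is raised and left open in [6, Remark 9].

We answer the first question completely: the ranking changes exactly once, between $37$ and $38$ agents (Theorem 1). The proof uses monotonicity in $N$ to reduce the claim to five numerical inequalities, which we verify with explicit error bounds. We answer the second question for large $N$, apart from a boundary case (Theorem 2). Tuning restores the advantage of ETC if the largest share of the total degree held by one agent exceeds $1/(8(\ln\ln N)^2)$ by a fixed factor. If this share is smaller by a fixed factor, then TTC beats all threshold choices, and we find the asymptotically exact margin.

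Section II describes the model, and Section III contains the results. Section IV verifies the numerical inequalities, and Section V concludes. Three auxiliary proofs are in the appendix.

## II. Setup and Problem Formulation

We use the model of [5], [6]. An undirected connected graph on $N\ge2$ nodes has Laplacian $L$ and degrees $d_i$. Put
$$|\mathcal E|=\sum_i d_i,\qquad p_i=\frac{d_i}{|\mathcal E|},\qquad p=\max_i p_i .$$
The agents obey $dx_i=u_i\,dt+dv_i$ with $x_i(0)=0$, where the $v_i$ are independent standard Brownian motions. At each event time $t_k$, an impulsive input moves all agents to a common value. No input acts between events. The cost is
$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E\big[x(t)^\top Lx(t)\big]\,dt .$$

Under TTC, the events are equally spaced. Under ETC, the event following $t_k$ occurs as soon as
$$|x_i(t)-x_i(t_k)|\ge\Delta_i\quad\text{for some }i,$$
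where $x_i(t_k)$ is the state after the reset and $\Delta=(\Delta_1,\dots,\Delta_N)\in(0,\infty)^N$. Throughout, ETC refers to this rule. Its inter-event times are independent copies of
$$T=\inf\{t>0:\ |v_i(t)|=\Delta_i\text{ for some }i\}.$$
We write $J_{\rm ET}$ for its cost and $J_{\rm TT}$ for the cost of TTC with period $\mathbb E[T]$.

*Remark 1.* The setting of [5] is the complete graph with $\Delta_1=\dots=\Delta_N$.

## III. Main Results

We first express the cost ratio through the exit time of a single Brownian motion. We then treat common and individual thresholds in turn. Integrals without limits are over $(0,\infty)$, and $\xi$ denotes an exponential random variable of mean one.

### A. Preliminaries

**Fact 1** ([5, Fact 1], [6, Lemma 1]). For either scheme, with first event time $t_1$,
$$J=\frac{1}{\mathbb E[t_1]}\,\mathbb E\int_0^{t_1}v(t)^\top Lv(t)\,dt .$$

Let $\tau$ be the exit time of $v_1$ from $(-1,1)$. Define
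$$S(t)=\mathbb P(\tau>t),\qquad \Lambda=-\ln S,\qquad \lambda=\Lambda',$$
$$\rho(t)=\mathbb E[v_1(t)^2\mid\tau>t],\qquad m(t)=t-\rho(t).$$

**Fact 2.**

(a) The hazard rate $\lambda$ is positive and nondecreasing on $(0,\infty)$, with limit $\pi^2/8$.

(b) The function $\rho$ is nondecreasing from $0$ to $1-8/\pi^2$, and $\frac{8}{\pi^2}\Lambda\le m\le\Lambda$.

(c) As $t\downarrow0$,
$$m(t)\sim\Lambda(t)\sim1-S(t)\sim\sqrt{8t/\pi}\,e^{-1/(2t)},\qquad \frac{\lambda(t)}{\Lambda(t)}\sim\frac{\lambda'(t)}{\lambda(t)}\sim\frac1{2t^2}.$$
Moreover, $t^2\lambda'(t)/\lambda(t)$ is bounded on $(0,\infty)$.

*Proof.* See Appendix A. ∎

**Fact 3** ([5, Lemma 1], with full details in [6]). If all $\Delta_i=1$, then as $N\to\infty$,
$$\mathbb E[T]\sim\frac1{2\ln N},\qquad \operatorname{Var}T\sim\frac{\pi^2}{24\ln^4N}.$$

### B. Time-Triggered Control

Write $\mu=\mathbb E[T]$ and $\sigma^2=\operatorname{Var}T$. Since $\mathbb E[v(t)^\top Lv(t)]=|\mathcal E|t$, Fact 1 gives the formula of [6, Theorem 1],
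$$J_{\rm TT}=|\mathcal E|\,\mu/2. \tag{1}$$

### C. Event-Triggered Control

Put
$$a_i=\Delta_i^2,\qquad \Lambda_i(t)=\Lambda(t/a_i),\qquad \lambda_i=\Lambda_i',\qquad \Psi=\sum_i\Lambda_i .$$
By scaling and independence, $\mathbb P(T>t)=e^{-\Psi(t)}$. The function $\Psi$ is convex, and $T$ has the law of $g(\xi)$ for the concave function $g=\Psi^{-1}$.

Let $I$ be the agent that triggers the event, and let $r(t)=\mathbb E[T-t\mid T>t]$. The pair $(T,I)$ has density $\lambda_i(t)e^{-\Psi(t)}$. Define
$$V_i=\mathbb E[r(T)^2;\,I=i],\qquad B_i=\mathbb E[r(T);\,I=i].$$

**Lemma 1.** For every graph and all thresholds,
$$\frac{J_{\rm ET}}{J_{\rm TT}}=1+\frac{\sigma^2-A}{\mu^2},\qquad A:=2\sum_ip_ia_i\int m(t/a_i)\,e^{-\Psi(t)}dt. \tag{2}$$
Furthermore,
$$B_i=\int\Lambda_ie^{-\Psi}dt,\qquad A\le2\sum_ip_ia_iB_i,\qquad \sum_iV_i=\sigma^2,\qquad\sum_iB_i\le\sigma. \tag{3}$$

*Proof.* Replacing one $v_i$ by $-v_i$ leaves $T$ unchanged. As in [5, Fact 2], the mixed terms in $v^\top Lv$ therefore contribute nothing. By independence and scaling,
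$$\mathbb E[v_i(t)^2;\,T>t]=\big(t-a_im(t/a_i)\big)e^{-\Psi(t)}.$$
Multiply by $d_i$, sum and integrate. Fact 1, equation (1) and $2\int te^{-\Psi}dt=\mu^2+\sigma^2$ give (2).

Let $R(t)=\int_t^\infty e^{-\Psi}=r(t)e^{-\Psi(t)}$. Fubini's theorem gives $B_i=\int\lambda_iR=\int\Lambda_ie^{-\Psi}$, and $m\le\Lambda$ gives the bound on $A$. Next,
$$(R^2e^{\Psi})'=-2R+r^2\Psi'e^{-\Psi}.$$
Convexity of $\Psi$ implies $r\le\mu$, so $R^2e^\Psi$ vanishes at infinity. Integration yields $\mathbb E[r(T)^2]=\sigma^2$, a known identity for lifetimes (see [10]). Finally, $\sum_iB_i=\mathbb E[r(T)]\le\sigma$ by the Cauchy–Schwarz inequality. ∎

The observation that the variance of $T$ works against ETC is due to [5]. Formula (2) identifies the competing term exactly.

### D. A Common Threshold

Multiplying all thresholds by one constant leaves the cost ratio unchanged, so we take $\Delta_i=1$ in this subsection. For real $n>0$, define
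$$\mu(n)=\int S^n\,dt,\qquad q(n)=2\int\rho S^n\,dt,\qquad D(n)=q(n)-\mu(n)^2 .$$
By (2), on every graph,
$$\frac{J_{\rm ET}}{J_{\rm TT}}=1+\frac{D(N)}{\mu(N)^2}. \tag{4}$$
Two lemmas are needed to determine the sign of $D$.

**Lemma 2.** If $g:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing with $g(0)=0$, then
$$2\operatorname{Cov}\big(g(\xi),\xi g'(\xi)\big)\le\mathbb E[\xi g'(\xi)]\;\mathbb E[\xi^2g'(\xi)].$$

*Proof.* See Appendix B. ∎

**Lemma 3.** We have $\mu(60)-\mu(61)>5.47\cdot10^{-4}$. Moreover, with an absolute error of at most $10^{-7}$ in each value,
$$\begin{aligned}\mu(37)&\approx0.15252287,& q(37)&\approx0.02326291,\\ \mu(38)&\approx0.15137150,& q(38)&\approx0.02293824.\end{aligned}$$

*Proof.* See Section IV. ∎

**Theorem 1.** On any undirected connected graph, and for any common threshold,
$$J_{\rm ET}<J_{\rm TT}\quad\text{if }2\le N\le37,\qquad\qquad J_{\rm ET}>J_{\rm TT}\quad\text{if }N\ge38 .$$

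*Proof.* Lemma 3 implies
$$D(37)<-10^{-7},\qquad D(38)>2.47\cdot10^{-5},\qquad \mu(37)-\mu(38)<0.001152. \tag{5}$$
Let $g_n(u)=\Lambda^{-1}(u/n)$. The substitution $t=g_n(u)$ gives $\mu(n)=\mathbb E[g_n(\xi)]$ and
$$b(n):=-n^2\mu'(n)=n\,\mathbb E[\xi g_n'(\xi)]=\mathbb E\Big[\frac{\xi}{\lambda(g_n(\xi))}\Big].$$
By Fact 2(a), $b$ is nondecreasing. Integrating $-\mu'=b/n^2$ therefore gives
$$b(n)\le n(n+1)\big(\mu(n)-\mu(n+1)\big)\le b(n+1).$$
In particular,
$$b(37)<1406\cdot0.001152<1.62<\frac{16}{\pi^2},\qquad b(61)>3660\cdot0.000547>2. \tag{6}$$
Set $c=0.131$. We distinguish three ranges of $N$.

*Range 1: $N\le37$.* Differentiation under the integral gives
$$D'(n)=2\int\Lambda(t)\big(\mu(n)-t+m(t)\big)S(t)^n\,dt .$$
Substitute $t=g_n(u)$, and use $m\ge8\Lambda/\pi^2$ and Lemma 2:
$$\begin{aligned}nD'(n)&\ge-2\operatorname{Cov}\big(g_n(\xi),\xi g_n'(\xi)\big)+\frac{16}{\pi^2n}\mathbb E[\xi^2g_n'(\xi)]\\ &\ge\frac1n\Big(\frac{16}{\pi^2}-b(n)\Big)\mathbb E[\xi^2g_n'(\xi)].\end{aligned}$$
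By (6), $D$ is increasing on $(0,37]$. Hence $D(N)\le D(37)<0$.

*Range 2: $N\ge38$ and $\mu(N)\ge c$.* Define
$$\begin{aligned}\ell(n)&=D(n)-\big(\mu(37)-\mu(n)\big)\big(\mu(n)-c\big)\\ &=q(n)-\big(\mu(37)+c\big)\mu(n)+c\,\mu(37).\end{aligned}$$
By (5), $\ell(37)<0$ and $\ell(38)>2.47\cdot10^{-5}-0.001152\cdot0.0204>0$. Thus $\ell'(n_*)>0$ for some $n_*\in(37,38)$.

The second expression for $\ell$ gives
$$\ell'(n)=\int\Lambda(t)\big(\mu(37)+c-2\rho(t)\big)e^{-n\Lambda(t)}dt .$$
We apply the classical sign-change argument for Laplace transforms [11]. Since $0<\mu(37)+c<2(1-8/\pi^2)$, Fact 2(b) provides a finite $t_*$ such that the integrand is nonnegative before $t_*$ and nonpositive after it. Consequently, $e^{n\Lambda(t_*)}\ell'(n)$ is nondecreasing in $n$. It follows that $\ell'>0$ on $[n_*,\infty)$, and so
$$D(N)\ge\ell(N)\ge\ell(38)>0 .$$

*Range 3: $N\ge38$ and $\mu(N)<c$.* Suppose $b(N)\le2$. Then
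$$0.0203<\mu(38)-\mu(N)=\int_{38}^N\frac{b(n)}{n^2}dn\le2\Big(\frac1{38}-\frac1N\Big).$$
This forces $N>61$, contradicting (6) and the monotonicity of $b$. Hence $b(N)>2$.

For the common threshold, $B_i=-\mu'(N)=b(N)/N^2$. By (3), $\sigma\ge b(N)/N$ and $A\le2b(N)/N^2$. Therefore
$$D(N)=\sigma^2-A\ge\frac{b(N)\big(b(N)-2\big)}{N^2}>0 .$$
The theorem now follows from (4). ∎

*Remark 2.* Formula (4) also holds for the cost $x^\top x$ with resets to the origin. Thus maximum-norm triggering in [8, Theorem 1] is worse than periodic sampling exactly in dimensions $38$ and higher.

### E. Individual Thresholds

We now allow the thresholds to depend on the agent and on the graph.

**Theorem 2.** For each $N$, let an undirected connected graph on $N$ nodes be given, and put $\chi_N=8p\,(\ln\ln N)^2$.

(i) If $\limsup_{N\to\infty}\chi_N<1$, then
$$\inf_{\Delta\in(0,\infty)^N}\frac{J_{\rm ET}}{J_{\rm TT}}=1+(1+o(1))\frac{\pi^2}{6\ln^2N},$$
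and the ratio for a common threshold has the same expansion. In particular, for all large $N$, TTC outperforms ETC for every choice of thresholds.

(ii) If $\liminf_{N\to\infty}\chi_N>1$, then for all large $N$ there are thresholds with $J_{\rm ET}<J_{\rm TT}$.

*Proof of (i).* For a common threshold, the upper bound follows from (2), $A\ge0$ and Fact 3. It remains to prove, for an arbitrary sequence of threshold vectors, that
$$\liminf_{N\to\infty}\ \ln^2N\cdot\frac{\sigma^2-A}{\mu^2}\ge\frac{\pi^2}6. \tag{7}$$
It suffices to show that every subsequence has a further subsequence on which (7) holds. We pass to subsequences freely.

Rescale the thresholds so that $\Psi(1)=1$. Convexity gives $e^{-\Psi(t)}\le\min(1,e^{1-t})$, so $\mu\le2$. Fix $\delta>0$ with $(1+\delta)^5\limsup\chi_N<1-\delta$, and set
$$K=4(1+\delta)^2\ln\ln N,\qquad\theta=(1+\delta)K/2 .$$
For large $N$, we then have
$$pK\theta\le1-\delta. \tag{8}$$
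Since $\Lambda$ is convex with $\Lambda(0)=0$, the map $a\mapsto a\Lambda(t/a)$ is nonincreasing. Thus, for every $k>0$, (3) gives
$$A\le2pk\sum_{a_i\le k}B_i+2k\int\Lambda(t/k)\,e^{-\Psi(t)}dt. \tag{9}$$

Suppose first that $\sigma\ge K^{-5/4}$. By Fact 2, $\Lambda(s)\le Cs^8$ for all $s>0$ and some constant $C$. Taking $k=\sqrt K$ in (9), and using (3) and (8), we obtain
$$A=O(K^{-3/2}\sigma)+O(K^{-7/2})=o(\sigma^2).$$
As $\sigma^2\ln^2N\to\infty$, (7) follows.

From now on, assume $\sigma<K^{-5/4}$, so that $\theta\sigma\to0$. Because $\mathbb P(T>1)=1/e$ lies between $1/4$ and $3/4$, Chebyshev's inequality gives $|\mu-1|\le2\sigma$. It also gives $\Psi(1+5\sigma)\ge\ln9>2$. By convexity and monotonicity, $\Psi(t)\ge(t-1)/(5\sigma)$ for all $t$. Hence, for $t,y\ge0$,
$$\mathbb P(T>t)\le e^{-(t-1)/(5\sigma)},\qquad\mathbb P(T>\mu+y)\le2e^{-y/(5\sigma)}. \tag{10}$$

*Step 1: a lower bound on the variance.* We claim that, for any events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$,
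$$\liminf\ \ln^2N\cdot\mathbb E[r(T)^2;\Omega_N]\ge\pi^2/6. \tag{11}$$
Since $T\to1$ in probability, $g(u)\to1$ for every $u>0$. Fix $0<u<u'$ and $\varepsilon>0$. By Fact 2(c), there is a constant $C$ such that
$$s\lambda(s)\le\Lambda(s)\Big(C+(1+\varepsilon)\ln\frac1{\Lambda(s)}\Big)\quad\text{whenever }\Lambda(s)\le u'.$$
For $t\in[g(u),g(u')]$, apply this with $s=t/a_i$ and sum over $i$. Concavity of $x\ln(1/x)$ yields
$$t\Psi'(t)\le\Psi(t)\Big(C+(1+\varepsilon)\ln\frac N{\Psi(t)}\Big).$$
Integrating $\Psi'/\Psi$ over this interval and letting $\varepsilon\downarrow0$ shows that
$$\liminf\ \ln N\cdot\big(g(u')-g(u)\big)\ge\ln(u'/u).$$
Now $r(g(u))=\mathbb E[g(u+\xi)-g(u)]$. By Fatou's lemma,
$$\liminf\ \ln N\cdot r(g(u))\ge r_*(u):=\mathbb E\ln(1+\xi/u)=\int\frac{e^{-us}}{1+s}ds .$$
Moreover,
$$\mathbb E[r_*(\xi)^2]=\iint\frac{ds\,ds'}{(1+s)(1+s')(1+s+s')}=\int\frac{\ln(1+s)}{s(1+s)}ds=\frac{\pi^2}6 .$$
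For $X=r(T)^2\ln^2N$ and $M>0$, we have $\mathbb E[X;\Omega_N]\ge\mathbb E\min(X,M)-M\,\mathbb P(\Omega_N^c)$. Applying Fatou's lemma again and letting $M\to\infty$ proves (11). In particular, $\sigma^2\ge\ln^{-2}N$ for large $N$.

*Step 2: agents with $a_i>K$.* Take $k=K$ in (9) and split the integral at $1+\delta$. By (10) and $\Lambda(s)\le\pi^2s/8$, the second term of (9) is at most
$$2(1+\delta)K\Lambda\Big(\frac{1+\delta}K\Big)+\frac{\pi^2}4\int_{1+\delta}^\infty te^{-(t-1)/(5\sigma)}dt .$$
The first summand is $O(\sqrt K(\ln N)^{-2-2\delta})$ by Fact 2(c). The second is $O(e^{-\delta/(5\sigma)})$. Both are $o(\sigma^2)$.

*Step 3: agents with $a_i\le K$.* All estimates in this step are uniform over these agents. Let $y_0=K^{-1/2}$ and $j(s)=s^2\lambda'(s)/\lambda(s)$. For large $N$,
$$0\le(\ln\lambda_i)'(t)=\frac{a_i}{t^2}\,j(t/a_i)\le\theta\qquad\text{for all }t\ge\mu-y_0. \tag{12}$$
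To see this, choose $s_0$ with $j\le(1+\delta/2)/2$ on $(0,s_0]$. If $t/a_i\le s_0$, then (12) follows from $\mu-y_0\to1$. Otherwise, the derivative is at most $\sup j/(s_0t)=O(1)$.

Put $G_i(t)=\int_0^ty\,\lambda_i(t-y)\,dy$. Then $G_i''=\lambda_i$ and $B_i=\mathbb E[G_i(T)]$. From (12) and $\theta y_0\to\infty$,
$$G_i(\mu)\ge\lambda_i(\mu)\int_0^{y_0}ye^{-\theta y}dy=(1-o(1))\frac{\lambda_i(\mu)}{\theta^2}. \tag{13}$$
Taylor's formula at $\mu$, together with (12), gives
$$B_i\le G_i(\mu)+\tfrac12\lambda_i(\mu)\,\mathbb E\big[(T-\mu)^2e^{\theta(T-\mu)_+}\big].$$
The expectation is $O(\sigma^2)$ by (10) and $\theta\sigma\to0$. With (13), we obtain $B_i\le(1+o(1))G_i(\mu)$.

On the other hand, $r(t)^2e^{-\Psi(t)}\ge(\mathbb E(T-t)_+)^2\ge(\mu-t)_+^2$. Hence
$$V_i\ge\int_0^\mu y^2\lambda_i(\mu-y)\,dy .$$
So $V_i/G_i(\mu)$ is at least the mean of the probability density proportional to $y\lambda_i(\mu-y)$ on $(0,\mu)$. Conditioning on $y\le y_0$ can only lower this mean. On $(0,y_0)$, by (12), the density is $ye^{-\theta y}$ times a nondecreasing function. Removing that function again can only lower the mean. Therefore
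$$\frac{V_i}{G_i(\mu)}\ge\frac{\int_0^{y_0}y^2e^{-\theta y}dy}{\int_0^{y_0}ye^{-\theta y}dy}=\frac{2-o(1)}{\theta}. \tag{14}$$
Combining these estimates with (8), we get for large $N$
$$2pKB_i\le(1+o(1))\,pK\theta\,V_i\le(1-\delta/2)V_i .$$

*Step 4: conclusion.* By (3), (9) and Steps 2 and 3,
$$\sigma^2-A\ge\sum_{a_i>K}V_i+\frac\delta2\sum_{a_i\le K}V_i-o(\sigma^2). \tag{15}$$
If $\sigma^2\ln^2N\to\infty$, this proves (7). Otherwise, we may assume $\sigma^2=O(\ln^{-2}N)$. For $a_i\le K$, (10) and (12)–(14) give
$$\mathbb P(I=i)=\int\lambda_ie^{-\Psi}dt=O(\lambda_i(\mu))=O(\theta^3V_i).$$
Thus $\mathbb P(a_I\le K)=O(\theta^3\sigma^2)\to0$. Apply (11) with $\Omega_N=\{a_I>K\}$ to the first sum in (15). Since $\mu\to1$, this proves (7). ∎

*Proof of (ii).* We let all agents but one act together as an approximate clock. Assume $p_1=p$. Choose $\delta\in(0,1)$ with $(1-\delta)^2\liminf\chi_N>1$, and now set
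$$a_1=K:=4(1-\delta)\ln\ln N,\qquad\theta=K/2 .$$
Give agents $2,\dots,N$ the common threshold for which their first exit time $T'$ has mean one. By Fact 3, $\operatorname{Var}T'=O(\ln^{-2}N)$. The time $T$ has the law of $\min(T',K\tau)$, with $\tau$ independent of $T'$.

Let $F=1-S$ and $\eta=F(1/K)$. Fact 2(c) gives $\eta=(\ln N)^{-2(1-\delta)+o(1)}$. It also shows that
$$\frac1\eta\,F\Big(\frac{1-y/\theta}{K}\Big)\to e^{-y}\qquad\text{for each }y\ge0,$$
and that, for large $N$, the left side is at most $2e^{-y}$ on $[0,\theta)$.

We have $(\min(T',K\tau)-1)^2\le(T'-1)^2+(1-K\tau)_+^2$. By dominated convergence,
$$\sigma^2\le\operatorname{Var}T'+\frac2{\theta^2}\int_0^\theta yF\Big(\frac{1-y/\theta}K\Big)dy=(2+o(1))\frac\eta{\theta^2}.$$
Keeping only agent $1$ in (2) gives
$$A\ge2pK\int_0^1m(t/K)\,S(t/K)\,\mathbb P(T'>t)\,dt .$$
Substitute $t=1-y/\theta$. For each $y>0$, Chebyshev's inequality gives $\mathbb P(T'>1-y/\theta)\to1$. Since $mS\sim F$ near zero, Fatou's lemma yields $A\ge(4-o(1))p\eta$. Hence
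$$\frac A{\sigma^2}\ge(1-o(1))\,2p\theta^2=(1-o(1))(1-\delta)^2\chi_N>1$$
for large $N$. The claim follows from (2). ∎

*Remark 3.* Regular graphs have $p=1/N$ and fall under (i). Stars have $p=1/2$ and fall under (ii). Since $|\mathcal E|\ge2(N-1)$, part (i) covers all connected graphs with maximum degree at most $(1-\varepsilon)N/(4(\ln\ln N)^2)$, for any fixed $\varepsilon>0$. Part (ii), applied to trees, shows that the constant $1/4$ cannot be increased.

We also obtain the size of the difference between the two costs, which [5, Corollary 1] leaves undetermined.

**Corollary 1.** For $\Delta_i=1$ and any sequence of undirected connected graphs,
$$J_{\rm ET}-J_{\rm TT}\sim\frac{\pi^2|\mathcal E|}{24\ln^3N}.$$

*Proof.* By (4), the cost ratio equals that of the complete graph, to which Theorem 2(i) applies. By (1) and Fact 3, $J_{\rm TT}\sim|\mathcal E|/(4\ln N)$. ∎

## IV. Numerical Evaluation

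This section proves Lemma 3. The cost ratio is about $0.99999$ at $N=37$ and about $1.0011$ at $N=38$, so we use a deterministic quadrature with a proved error bound.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and let $c_j=2j+1$. Define
$$\begin{aligned}H(x)&=1-4\sum_{j\ge0}(-1)^j\bar\Phi(c_jx),\\ U(x)&=4\sum_{j\ge0}(-1)^j\Big[(1+c_j^2)\bar\Phi(c_jx)-\frac{c_j\varphi(c_jx)}{x}\Big].\end{aligned} \tag{16}$$
Appendix A shows that $S(t)=H(t^{-1/2})$ and $S(t)m(t)=U(t^{-1/2})$. Put $H_k=H(k/5)$ and $m_k=U(k/5)/H_k$. The trapezoidal rule with step $1/5$ in the variable $x=t^{-1/2}$ gives
$$\hat\mu(N)=\sum_{k\ge6}\frac{50}{k^3}H_k^N,\qquad\hat q(N)=\sum_{k\ge6}\frac{100}{k^3}\Big(\frac{25}{k^2}-m_k\Big)H_k^N .$$

**Lemma 4.** We have $|\mu(N)-\hat\mu(N)|<5\cdot10^{-8}$ for integers $37\le N\le61$, and $|q(N)-\hat q(N)|<5\cdot10^{-8}$ for $N=37,38$.

*Proof.* See Appendix C. ∎

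Table I follows from (16) and standard values of $\varphi$ and $\bar\Phi$. The terms with $j\ge3$ contribute less than $10^{-12}$.

**Table I.** Values at the nodes, each with error at most $10^{-8}$.

| $k$ | $1-H_k$ | $m_k$ | $H_k^{37}$ |
|---|---|---|---|
| 6 | 0.45964225 | 0.50526746 | 0.00000000 |
| 7 | 0.32297325 | 0.32233869 | 0.00000054 |
| 8 | 0.21919399 | 0.20631274 | 0.00010571 |
| 9 | 0.14372114 | 0.13079578 | 0.00321191 |
| 10 | 0.09100052 | 0.08142922 | 0.02929911 |
| 11 | 0.05561379 | 0.04948010 | 0.12037507 |
| 12 | 0.03279014 | 0.02921400 | 0.29125031 |
| 13 | 0.01864475 | 0.01670407 | 0.49839218 |
| 14 | 0.01022052 | 0.00922757 | 0.68378957 |
| 15 | 0.00539959 | 0.00491660 | 0.81846370 |
| 16 | 0.00274855 | 0.00252393 | 0.90317727 |
| 17 | 0.00134772 | 0.00124745 | 0.95132535 |
| 18 | 0.00063643 | 0.00059336 | 0.97671970 |
| 19 | 0.00028939 | 0.00027155 | 0.98934808 |
| 20 | 0.00012668 | 0.00011955 | 0.99532333 |
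| 21 | 0.00005338 | 0.00005063 | 0.99802673 |
| 22 | 0.00002165 | 0.00002063 | 0.99919926 |
| 23 | 0.00000845 | 0.00000808 | 0.99968740 |
| 24 | 0.00000317 | 0.00000305 | 0.99988259 |
| 25 | 0.00000115 | 0.00000110 | 0.99995758 |
| 26 | 0.00000040 | 0.00000038 | 0.99998525 |
| 27 | 0.00000013 | 0.00000013 | 0.99999507 |

*Proof of Lemma 3.* For $k\ge28$, the inequality $\bar\Phi(x+1/5)\le e^{-x/5}\bar\Phi(x)$ gives
$$0\le1-H_k\le4\bar\Phi(k/5)\le4.3\cdot10^{-8}\cdot3^{28-k}.$$
Also $0\le m_k\le-\ln H_k\le2(1-H_k)$. For $N=37,38$, replacing these $H_k$ by $1$ and these $m_k$ by $0$ therefore changes each sum by less than $10^{-8}$. The resulting tails are, to eight decimals,
$$50\sum_{k\ge28}k^{-3}=0.03304693,\qquad2500\sum_{k\ge28}k^{-5}=0.00109162 .$$
Table I gives the remaining terms:

| | sum over $6\le k\le27$ | with the tail added |
|---|---|---|
| $\hat\mu(37)$ | 0.11947594 | 0.15252287 |
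| $\hat\mu(38)$ | 0.11832457 | 0.15137150 |
| $\hat q(37)$ | 0.02217129 | 0.02326291 |
| $\hat q(38)$ | 0.02184662 | 0.02293824 |

We have $\sum_{k\ge6}50/k^3<0.82$ and $0\le25/k^2-m_k<0.19$. The errors in Table I thus contribute less than $2\cdot10^{-8}$ to each sum. Including the tail replacement and rounding, the evaluation error is below $5\cdot10^{-8}$. Lemma 4 now gives the four stated values.

Finally, all terms of
$$\hat\mu(60)-\hat\mu(61)=\sum_{k\ge6}\frac{50}{k^3}(1-H_k)H_k^{60}$$
are positive. In units of $10^{-6}$, those with $k=10,\dots,18$ exceed $14$, $67$, $128$, $137$, $100$, $57$, $28$, $12$ and $5$, respectively. These numbers sum to $548$, so Lemma 4 gives $\mu(60)-\mu(61)>5.47\cdot10^{-4}$. ∎

## V. Conclusion

In the consensus model of [5], [6] with a common threshold, ETC is better than TTC for up to $37$ agents and worse from $38$ agents on, whatever the graph. With individual constant thresholds, the ranking for large $N$ depends on the largest degree share, with a transition at $1/(8(\ln\ln N)^2)$. Below the transition, tuning the thresholds does not even reduce the leading term of the relative excess cost.

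Theorem 2 is asymptotic and does not decide the boundary case $\chi_N\to1$. It also remains open whether TTC beats all threshold vectors on regular graphs already from $38$ agents on.

## Appendix

### A. Proof of Fact 2

We use the classical descriptions of the law of $\tau$; see [12]. Its Laplace transform is $1/\cosh\sqrt{2s}$, so $\tau$ is a sum of independent exponential variables with rates $\pi^2c_j^2/8$. Its survival function is
$$S(t)=H(t^{-1/2})=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{c_j}e^{-\pi^2c_j^2t/8}. \tag{17}$$

Log-concavity of measures is preserved by convolution and weak limits. Hence $S$ is log-concave and $\lambda$ is nondecreasing. The second series in (17) shows that $\lambda\to\pi^2/8$ and that $\lambda'$ decays exponentially at infinity. As $t\downarrow0$, the term $4\bar\Phi(t^{-1/2})$ dominates the series for $1-S$ and for its first two derivatives. Its derivative is $2t^{-3/2}\varphi(t^{-1/2})$. This proves (a) and all of (c) except the statement about $m$.

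The mean exit time from $(-1,1)$, starting at $x$, is $1-x^2$. The Markov property therefore gives
$$1-\rho(t)=\mathbb E[\tau-t\mid\tau>t],\qquad m(t)=\mathbb E[\tau\mid\tau>t]-\mathbb E[\tau].$$
In terms of the concave function $h=\Lambda^{-1}$, these read
$$1-\rho=\mathbb E[h(\Lambda+\xi)-h(\Lambda)],\qquad m=\mathbb E[h(\Lambda+\xi)-h(\xi)].$$
The derivative $h'$ decreases to $8/\pi^2$, and $\mathbb E[h'(\xi)]=\mathbb E[h(\xi)]=1$. This proves (b).

Finally, $S(t)m(t)=\mathbb E[\tau-1;\tau>t]=\mathbb E[1-\tau;\tau\le t]$, which is asymptotic to $1-S(t)$ as $t\downarrow0$. This completes (c). Termwise differentiation of (16) gives $U'(x)=-(1-x^{-2})H'(x)$, and $U(\infty)=0$. The same formula for $Sm$ thus shows that $S(t)m(t)=U(t^{-1/2})$. ∎

### B. Proof of Lemma 2

Write $g=\int g_a\,\nu(da)$, where $g_a(u)=\min(u,a)$ and $\nu$ is a nonnegative measure on $(0,\infty]$. The claim is
$$2\,\mathbb E[\xi gg']\le2\,\mathbb E[g]\,\mathbb E[\xi g']+\mathbb E[\xi g']\,\mathbb E[\xi^2g'],$$
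with all functions evaluated at $\xi$. Both sides are quadratic in $g$. By Tonelli's theorem, it suffices to compare their symmetric bilinear forms on pairs $g_a,g_b$ with $a\le b$. Infinite endpoints follow by taking limits.

With $P_k(a)=\int_0^au^ke^{-u}du$, the right form minus the left form equals
$$\begin{aligned}\Theta={}&P_0(a)P_1(b)+P_0(b)P_1(a)+\tfrac12\big(P_1(a)P_2(b)+P_1(b)P_2(a)\big)\\&-2P_2(a)-a\big(P_1(b)-P_1(a)\big).\end{aligned}$$
Insert $P_0(a)=1-e^{-a}$, $P_1(a)=1-(1+a)e^{-a}$ and $P_2(a)=2-(a^2+2a+2)e^{-a}$. For $d=b-a$, this gives
$$e^b\Theta=\frac{a^2}2e^d-\Big(\gamma_0+\gamma_1d+\gamma_2\frac{d^2}2\Big),$$
where
$$\begin{aligned}\gamma_0&=4+2a-\tfrac12a^2-e^{-a}(4+6a+3a^2+a^3),\\ \gamma_1&=3-e^{-a}\big(3+3a+\tfrac32a^2\big),\qquad\gamma_2=P_1(a).\end{aligned}$$
It suffices to show that each $\gamma_k\le a^2/2$. This is immediate for $\gamma_2$. For $\gamma_0$ and $\gamma_1$, it is equivalent to
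$$e^a(4+2a-a^2)\le4+6a+3a^2+a^3,\qquad e^a\big(3-\tfrac12a^2\big)\le3+3a+\tfrac32a^2 .$$
The Taylor coefficients of the first left side are $4,6,3,\frac23$, followed by nonpositive ones. Those of the second are $3,3,1$, followed by nonpositive ones. Both inequalities follow. ∎

### C. Proof of Lemma 4

We use the contour method for the trapezoidal rule; see [13]. The substitution $t=x^{-2}$ gives $\mu(N)=\int f_1$ and $q(N)=\int f_2$, where
$$f_1(z)=2z^{-3}H(z)^N,\qquad f_2(z)=4z^{-3}\big(z^{-2}H(z)-U(z)\big)H(z)^{N-1}.$$
Since $H(1.1)<0.48$, $\int S=1$ and $\rho\le1$, the interval $0<x<1.1$ contributes at most $2\cdot0.48^{36}<10^{-11}$ to either integral.

*Bounds in a half-strip.* Let $z=x+iy$ with $x\ge1.1$ and $|y|\le0.7$. We have $|\varphi(z)|=e^{y^2/2}\varphi(x)$. Integration along a horizontal ray gives $|\bar\Phi(z)|\le e^{y^2/2}\bar\Phi(x)$. The series (16) are therefore analytic for $\operatorname{Re}z>|\operatorname{Im}z|$. In the half-strip, the resulting bounds on their terms are largest at $x=1.1$, $|y|=0.7$. With $H_*=1-4\bar\Phi$, summation gives
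$$|H(z)-H_*(z)|<0.018,\qquad|U(z)|<2.40+0.35+0.01<2.8 .$$

Put $w(x)=4\varphi(x)=H_*'(x)$. Then
$$H_*(x+iy)=H_*(x)+iw(x)\int_0^ye^{s^2/2-ixs}ds .$$
By symmetry, take $y=0.7\alpha$ with $0\le\alpha\le1$. We use $\sin(xs)\le xs$ and
$$e^{y^2/2}-1\le0.28\alpha^2,\qquad\Big(\int_0^ye^{s^2/2}ds\Big)^2\le0.59\alpha^2 .$$
This gives
$$|H_*(z)|^2\le H_*(x)^2+\alpha^2\big(0.56\,xw(x)H_*(x)+0.59\,w(x)^2\big). \tag{18}$$
Let $W(x)$ be the right side for $\alpha=1$. Then
$$W'=2w\big[(1.28-0.28x^2)H_*-0.31\,xw\big].$$
The quotient $H_*/(xw)$ is increasing for $x\ge1.1$. At $1.1$, $1.4$ and $1.6$, it exceeds $0.47$, $0.80$ and $1.09$. On $[1.1,1.4]$, $[1.4,1.6]$ and $[1.6,1.8]$, the factor $1.28-0.28x^2$ exceeds $0.73$, $0.56$ and $0.37$. All three products exceed $0.31$, so $W$ increases on $[1.1,1.8]$.

For $x\ge1.8$, write
$$W=(H_*+0.28xw)^2+(0.59-0.0784x^2)w^2 .$$
The function $H_*+0.28xw$ is maximal at $x^2=32/7$, where it is below $1.033$. The second summand is below $0.034$. Hence $W<1.05^2$, and
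$$|H(z)|<1.07\quad\text{in the half-strip}. \tag{19}$$

At $x=1.1$, the square root of the right side of (18) is convex in $\alpha$. It is below $0.458$ at $\alpha=0$ and below $0.951$ at $\alpha=1$. Thus
$$|H(1.1+iy)|\le0.48+0.71|y|<1. \tag{20}$$
These bounds also give $|f_l(z)|\le C_l\,x^{-3}|H(z)|^{N-1}$, with $C_1=2.2$ and $C_2=15$.

*The quadrature error.* Let $\Gamma_\pm$ run vertically from $1.1$ to $1.1\pm0.7i$, and then horizontally to infinity. The residue theorem for $f_l(z)\cot(5\pi z)$ yields
$$\frac15\sum_{k\ge6}f_l(k/5)-\int_{1.1}^\infty f_l(x)\,dx=\int_{\Gamma_+}\frac{f_l(z)\,dz}{e^{-10\pi iz}-1}+\int_{\Gamma_-}\frac{f_l(z)\,dz}{e^{10\pi iz}-1}.$$
On the horizontal parts, the denominators have modulus at least $e^{7\pi}-1$. By (19), these parts together contribute at most
$$\frac{C_l\cdot1.07^{N-1}}{1.21\,(e^{7\pi}-1)}<2.34\cdot10^{-10}\cdot1.07^{N-1}C_l .$$
On the vertical parts, the denominators have modulus $1+e^{10\pi|y|}$. The function $(0.48+0.71y)^{36}e^{-10\pi y}$ is maximal where $0.48+0.71y=25.56/(10\pi)$, and its maximum is below $3\cdot10^{-10}$. By (20) and $N\ge37$, these parts together contribute at most
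$$1.4\cdot1.1^{-3}\cdot3\cdot10^{-10}C_l<3.2\cdot10^{-10}C_l .$$
The total error is therefore below $3.1\cdot10^{-8}$ for $l=1$ and $N\le61$. It is below $4.8\cdot10^{-8}$ for $l=2$ and $N\le38$. ∎
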